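\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PT}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Expmap}{\operatorname{Exp}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\clip}{\operatorname{clip}}
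\newcommand{\Desc}{\operatorname{Descend}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x_\star}
\newcommand{\us}{u_\star}

\title{One-Pass Inference for Nonconvex and Degenerate\\ Riemannian Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-pass method of inference for manifold-valued parameters that needs no population Hessian, no convexity and no known basin of attraction. Suppose the objective has a unique minimizer and satisfies a {\L}ojasiewicz inequality there, and score increments have mean square at most proportional to distance. Then the population gradient at the estimate equals minus the average target score up to $o_p(n^{-1/2})$, as it does for offline Fr\'echet means. The estimate uses $O(d\log n)$ stored numbers and $n+o(n)$ oracle calls, and a growing number of bootstrap paths fits within the same number of calls. For real-analytic objectives, a variant agrees with the global empirical minimizer to smaller order than its rate of convergence and gives confidence regions with asymptotically exact coverage, however degenerate the minimum. For star-shaped objectives without higher smoothness, $d+1$ tilted paths give valid regions. We also prove that no procedure making one oracle call per observation attains the expansion in general. Applications include intrinsic means and medians on closed manifolds, with mass near the cut locus and with smeary limits.
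\end{abstract}

\section{Introduction}\label{sec:intro}

Centers of directions, shapes and subspaces are defined by minimizing an expected loss $F$ over a manifold. For streaming data, the standard estimator is an average $\bar x_n$ of Riemannian stochastic approximation iterates \citep{PJ1992,TFBJ2018}. \citet{CHJQ2026} showed that a few randomly weighted copies of this iteration give valid confidence statements. Their theory is built on the expansion
\[
 \Log_{\xs}(\bar x_n)=-H^{-1}\bar\xi_n+o_p(n^{-1/2}),
\]
where $\xs$ is the target, $\bar\xi_n$ is the average score at $\xs$, and $H$ is the derivative of the population field. It requires $H$ to be nonsingular and every path to settle in one neighborhood of $\xs$.

On a closed manifold, both requirements are restrictive. A nonconstant objective is never geodesically convex there, so different paths may settle at different local minima. Curvature and the cut locus can also make $H$ singular or prevent it from existing. Sample means may then converge at rates such as $n^{-1/6}$ to non-Gaussian limits, a phenomenon called smeariness \citep{HH2015,EH2019}. The statement that survives for the offline mean $\hat x$ is
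\begin{equation}\label{eq:goal}
 \PT_{\hat x\to\xs}\grad F(\hat x)=-\bar\xi_n+o_p(n^{-1/2}),
\end{equation}
where $\PT$ is parallel transport \citep{Nakabayashi2026}. It contains no Hessian, and the regular and smeary limit laws both follow by inverting $\grad F$. We ask whether \eqref{eq:goal}, and valid inference with it, can be had without storing the data.

Our construction spends almost all observations on averaging the score at a single pilot point. The remaining ones measure how the population field changes along short descent paths from that point. Following a path of length $s$ while knowing this change to accuracy $\eps$ costs about $s/\eps^2$ observations, even if the score has jumps. A {\L}ojasiewicz inequality makes $s$ polynomially small, so accuracy $o(n^{-1/2})$ costs only $o(n)$ observations.

The paper has four main results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
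\item We obtain \eqref{eq:goal} in one pass, jointly for the estimate and its bootstrap paths, with no assumption of convexity, nonsingularity or path localization (Theorem~\ref{thm:main}).
\item For smooth objectives of any finite order of degeneracy, we recover the global empirical minimizer and an asymptotically exact confidence region. For star-shaped objectives, a fixed number of paths gives valid regions with no further smoothness (Theorems~\ref{thm:smooth} and~\ref{thm:star}).
\item We show that evaluating some observations at two states is necessary. With one call per observation, \eqref{eq:goal} fails for every procedure, already in a strongly convex problem on the line (Theorem~\ref{thm:lower}).
\item We verify the score condition for distance losses and bounded densities on every closed manifold. On a compact homogeneous space with an analytic density, uniqueness of the minimizer is the only remaining condition (Appendix~\ref{app:applications}).
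\end{enumerate}

\subsection{Related work}\label{sec:related}

Online multiplier paths are due to \citet{FXY2018}, and their Student calibration to \citet{LW2023}. Besides the bootstrap of \citet{CHJQ2026}, online inference on manifolds now includes self-normalization \citep{CHL2026}, covariance estimation \citep{GJN2026} and confidence sequences \citep{CHM2026}. All of these work at a nondegenerate target. So do the one-pass methods that match empirical risk minimization through variance reduction \citep{FGKS2015,LMWJ2022,JP2026}, and the globally convergent scheme of \citet{Dippon1998}. Stationarity without strong convexity is studied, for convex problems, by \citet{ADS2026}. The closest statement to ours is the offline expansion \eqref{eq:goal} of \citet[Theorem II.2]{Nakabayashi2026}, who also derives limit laws from it by rescaling the gradient.

Several ingredients come from earlier work. Correcting a full-sample gradient at one point with differences from a small sample is the idea behind streaming variance reduction \citep{FGKS2015} and surrogate likelihoods \citep{JLY2019}. Normalized steps with tracked gradient differences appear in \citet{FLLZ2018}, and nested or tree-structured differences in \citet{ZXG2020} and \citet{ABGGMU2023}. Those three papers bound the cost of reaching a stationary point for Lipschitz scores. Here the score may jump, and the residual gradient must equal a prescribed random vector. Solving an estimating equation with a perturbed right-hand side goes back to \citet{PWY1994}, and inverting a score test is the usual remedy for weak identification \citep{SW2000}. The lower bound uses contiguity at a kink, in the spirit of \citet{HP2012}.

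Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory} states its guarantees. The appendix contains the geometric applications and all proofs.

\section{Methodology}\label{sec:method}

\subsection{Global search and coordinates}\label{sec:search}

Let $\M$ be a complete connected Riemannian manifold of dimension $d$, with distance $d(x,y)$ and a smooth retraction $R$ defined on $T\M$, such as the exponential map. The observations $Z_1,\ldots,Z_n$ are i.i.d. An oracle call at $x$ returns a loss $f(x;Z_k)$ and a score $\Psi(x;Z_k)\in T_x\M$, both jointly measurable. The target $\xs$ minimizes $F(x)=\E f(x;Z)$ over a known compact set $K$. If $\M$ is closed, take $K=\M$.

Put $\ell=\lceil\log n\rceil$ and $n_0=\lfloor n/\ell\rfloor$. The stream is divided into a pilot block, a main block, a path block and a fitting block, in that order. The main block has length $n_1=n-3n_0$, and each of the others has length $n_0$.

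The pilot block starts with a search. Take the first $\lfloor n^{1/4}\rfloor$ points of a fixed dense sequence in $K$. Average the loss at each over $\lfloor\sqrt n\rfloor$ fresh observations, and keep the point $o$ with the smallest average. Identify $T_o\M$ isometrically with $\R^d$ and set
\[
 x(u)=R_o(u),\qquad \psi(u;Z)=DR_o(u)^\dagger\,\Psi\{x(u);Z\},\qquad G(u)=\E\psi(u;Z),
\]
where $\dagger$ denotes the adjoint. Under the conditions below, $G$ is the Euclidean gradient of $F\circ R_o$ near the target.

\subsection{Tracked descent paths}\label{sec:descent}

Choose a number of levels $1\le J\le\ell$ and put $q=\lceil n^{1/J}\rceil$. For an integer $t\ge1$, let $\pi(t)$ be obtained by replacing the last nonzero base-$q$ digit of $t$ with zero. Write $\clip_\kappa$ for projection onto the centered ball of radius $\kappa$.

The routine $\Desc(c,v,\eps)$ starts from $u_0=c$ and $v_0=v$, with step length $h=\eps^2/\ell^3$. While $|v_{t-1}|>3\eps$, it puts $s=t-\pi(t)$ and computes
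\begin{equation}\label{eq:track}
 u_t=u_{t-1}-h\frac{v_{t-1}}{|v_{t-1}|},\qquad
 v_t=v_{\pi(t)}+\frac1{s\ell^2}\sum_Z\clip_{s\eps/\ell}\bigl\{\psi(u_t;Z)-\psi(u_{\pi(t)};Z)\bigr\},
\end{equation}
where the sum runs over $s\ell^2$ fresh observations. The routine returns its current state when it stops or exhausts the observations allotted to it.

The vector $v_t$ tracks $v+G(u_t)-G(c)$. Since $\pi(t+1)$ belongs to the chain $t,\pi(t),\pi(\pi(t)),\ldots,0$, only the pairs $(u,v)$ on this chain are stored. Since $t<n\le q^J$, the chain has at most $J+1$ members.

\subsection{Intervals, regions and implementation}\label{sec:implementation}

Algorithm~\ref{alg:main} uses the routine first to find a pilot $c$, and later to solve the estimating equation with right-hand sides $\zeta_0=0,\zeta_1,\ldots,\zeta_B$. We call these vectors tilts. They may depend on the first two blocks and on auxiliary randomness.

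\begin{algorithm}[!htb]
\caption{One-pass inference by tracked descent}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $n$; levels $J$; number of paths $B$; a rule for the tilts.
\State \emph{Pilot block.} Find $o$ by the search, and set $c\gets0$.
\For{$i=0,\ldots,\lfloor\log_4(n/\ell^4)\rfloor$}
 \State Let $v$ be the average of $\psi(c;Z)$ over $4^i\ell^2$ fresh observations, and set $c\gets\Desc(c,v,2^{-i})$.
\EndFor
\State \emph{Main block.} Compute the average $\bar v$ of $\psi(c;Z_k)$ and the tilts. If needed, compute the average $\widehat Q$ of $\psi(c;Z_k)\psi(c;Z_k)^{\mathsf T}$.
\State \emph{Path block.} Allot $\lfloor n_0/(B+1)\rfloor$ observations to each path.
\For{$b=0,\ldots,B$}
 \State Set $\hat u_b\gets\Desc\{c,\bar v-\zeta_b,1/(\ell\sqrt n)\}$ and $\hat x_b\gets x(\hat u_b)$.
\EndFor
\State \emph{Fitting block (optional).} Compute the polynomial $\widehat F$ defined below.
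\end{algorithmic}
\end{algorithm}

The pilot loop ends early if its block is exhausted, and unused observations in a block are skipped. Each observation receives at most two oracle calls, and those in the main block receive one. The total is therefore $n+o(n)$ for every $B$. The estimate $\hat x_0$ needs $O(Jd)$ stored numbers.

\paragraph{Bootstrap intervals.}
Multiplier tilts are $\zeta_b=-n_1^{-1}\sum_k(W_k^{(b)}-1)\psi(c;Z_k)$, summed over the main block. The weights are i.i.d., independent of the data, with mean and variance one. Gaussian tilts are $\zeta_b=n^{-1/2}\widehat Q^{1/2}g_b$, with independent standard normal $g_b$. The first choice stores $O(Bd)$ further numbers and the second $O(d^2)$. For a scalar functional $\phi$, the interval is
\begin{equation}\label{eq:student}
 \phi(\hat x_0)\pm t_{B,1-\tau/2}\,s_\phi,\qquad s_\phi^2=\frac1B\sum_{b=1}^B\{\phi(\hat x_b)-\phi(\hat x_0)\}^2 .
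\end{equation}
This is the calibration of \citet{LW2023}. It is meant for regular problems. The next two regions do not need regularity. In both, $\chi_\tau^2$ is the $(1-\tau)$ quantile of the chi-squared law with $d$ degrees of freedom, and we report $\M$ if $\widehat Q$ is singular.

\paragraph{The fitted region.}
Choose a degree $\nu\ge1$ and put $r=n^{-1/(2\nu)}$. Let $(w_i)$ be the equispaced product grid of $(\nu+1)^d$ points in the cube $\mathcal D=c+[-r,r]^d$. Divide the fitting block equally among these points, and let $D_i$ be the average of $\psi(w_i;Z)-\psi(c;Z)$ over the share of $w_i$. Among polynomials of degree at most $\nu+1$ that vanish at $c$, let $\widehat F$ minimize $\sum_i|\nabla\widehat F(w_i)-\bar v-D_i|^2$. Let $\check u$ minimize $\widehat F$ over $\mathcal D$, and define
\begin{equation}\label{eq:fit}
 \check x=x(\check u),\qquad
 \cC^{\rm fit}=\bigl\{x(u):u\in\mathcal D,\ \sqrt n\,|\widehat Q^{-1/2}\nabla\widehat F(u)|\le\chi_\tau\bigr\}.
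\end{equation}

\paragraph{The path region.}
Fix $\gamma>0$ and deterministic $g_1,\ldots,g_B\in\R^d$ whose convex hull contains the centered ball of radius $\chi_\tau+2\gamma$. This is possible with $B=d+1$. Use the tilts $\zeta_b=n^{-1/2}\widehat Q^{1/2}g_b$. The region $\cC^{\rm path}$ consists of the points $x(u)$ for which some $z$ with $|z|\le\chi_\tau$ satisfies
\begin{equation}\label{eq:path}
 \ip{g_b-z}{\widehat Q^{1/2}(u-\hat u_b)}\le\gamma\,|\widehat Q^{1/2}(u-\hat u_b)|,\qquad b=1,\ldots,B.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

Let $U$ be the geodesic ball of radius $r_0$ about $\xs\in K$, where $r_0$ is less than half the infimum of the convexity radius over $K$. The algorithm does not know $U$. Write
\[
 \xi_k=\Psi(\xs;Z_k),\qquad\bar\xi_n=\frac1n\sum_{k=1}^n\xi_k,\qquad Q=\E(\xi_1\otimes\xi_1),\qquad
 \Gamma(x)=\PT_{x\to\xs}\grad F(x).
\]
When $o$ is near $\xs$, put $\us=R_o^{-1}(\xs)$ and $A=DR_o(\us)^\dagger$, so that $\psi(\us;Z_k)=A\xi_k$.

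\subsection{Conditions}\label{sec:conditions}

\begin{assumption}[Identification]\label{ass:id}
We have $\operatorname{Var}f(x;Z)\le L$ on $K$. For a nondecreasing function $m:(0,\infty)\to(0,\infty)$, every $x\ne\xs$ in $K\cup U$ satisfies $F(x)-F(\xs)\ge m\{d(x,\xs)\}$.
\end{assumption}

\begin{assumption}[Score increments]\label{ass:score}
On $U$, the function $F$ is differentiable, $\E\Psi(x;Z)=\grad F(x)$, and
\[
 \E\norm{\Psi(x;Z)}^2\le L,\qquad \E\norm{\Psi(x;Z)-\PT_{y\to x}\Psi(y;Z)}^2\le L\,d(x,y).
\]
\end{assumption}

\begin{assumption}[Finite order of degeneracy]\label{ass:loj}
For some $a\in(0,1]$ and all $x\in U$,
\[
 F(x)-F(\xs)\le L\norm{\grad F(x)}^{1+a}.
\]
\end{assumption}

\begin{assumption}[Score covariance, used for regions]\label{ass:cov}
We have $Q\succeq L^{-1}I$, and $\norm{\xi_1}^2$ is uniformly integrable over the laws considered.
\end{assumption}

For a continuous objective, the second part of Assumption~\ref{ass:id} amounts to uniqueness of the minimizer. Any number of other local minima is allowed. Assumption~\ref{ass:score} has the first power of the distance on the right, which is the order produced by scores with jumps. Assumption~\ref{ass:loj} holds on a small ball whenever $F$ is real-analytic near $\xs$ \citep{Loj1963}. It holds with $a=1$ at a nondegenerate minimum, and with $a=1/3$ for $F(x)=d(x,\xs)^4$.

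Unless a fixed law is specified, the law may change with $n$, provided $L$, $a$, $r_0$ and $m$ do not. The conclusions are thus uniform over such classes. For example, the objectives $s\,d(x,\xs)^2+d(x,\xs)^4$ with $0\le s\le1$ satisfy Assumption~\ref{ass:loj} with common constants, so nearly singular Hessians are covered.

\subsection{The score representation}\label{sec:representation}

We require
\begin{equation}\label{eq:budget}
 (B+1)\,q\,\ell^{14}=o(n^{a/2}).
\end{equation}
The choice $J=\ell$ gives $q\le3$. It satisfies \eqref{eq:budget} for every $a$ when $B=n^{o(1)}$, so no constant in the assumptions has to be known. For fixed $B$, any fixed $J>2/a$ also works, and the storage then does not grow with $n$.

\begin{theorem}[One-pass score representation]\label{thm:main}
Suppose Assumptions~\ref{ass:id}--\ref{ass:loj} and \eqref{eq:budget} hold, and $\max_b|\zeta_b|\le\ell/\sqrt n$ with probability tending to one. Then $\max_bd(\hat x_b,\xs)\to0$ in probability, and
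\begin{equation}\label{eq:main}
 \max_{0\le b\le B}\norm{\Gamma(\hat x_b)+\bar\xi_n-A^{-1}\zeta_b}=o_p(n^{-1/2}).
\end{equation}
In particular, $\hat x_0$ satisfies \eqref{eq:goal}. For a fixed number of multiplier tilts,
\begin{equation}\label{eq:weighted}
 \Gamma(\hat x_b)=-\frac1n\sum_{k=1}^nW_k^{(b)}\xi_k+o_p(n^{-1/2}),\qquad b=1,\ldots,B.
\end{equation}
\end{theorem}

These are the joint expansions of \citet{CHJQ2026}, with the linearization $H\Log_{\xs}(x)$ replaced by the gradient itself. Call a fixed law \emph{regular} if $\Gamma(x)=H\Log_{\xs}(x)+o\{d(x,\xs)\}$ for an invertible $H$.

\begin{corollary}[Limit laws and bootstrap intervals]\label{cor:limit}
Fix a law, and suppose Assumptions~\ref{ass:id}--\ref{ass:loj} and \eqref{eq:budget} hold. Let $\Xi\sim N(0,Q)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $S_n$ be linear maps and $T$ a measurable map. Suppose that, for almost every value $z$ of $\Xi$, the limits $x_n\to\xs$ and $\sqrt n\,\Gamma(x_n)\to z$ imply $S_n\Log_{\xs}(x_n)\to T(z)$. Then
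\[
 S_n\Log_{\xs}(\hat x_0)\rightsquigarrow T(\Xi),\qquad S_n\{\Log_{\xs}(\hat x_0)-\Log_{\xs}(\tilde x)\}=o_p(1)
\]
for every consistent estimator $\tilde x$ that satisfies \eqref{eq:goal}.
\item Let the law be regular, let $\phi$ be differentiable at $\xs$, and suppose $\sigma_\phi^2=\operatorname{Var}(D\phi_{\xs}H^{-1}\Xi)>0$. With multiplier tilts and fixed $B\ge1$, the coverage of \eqref{eq:student} tends to $1-\tau$. With Gaussian tilts and $B\to\infty$, the same holds, and $ns_\phi^2\to\sigma_\phi^2$ in probability.
\end{enumerate}
\end{corollary}

Thus even in regular problems the localization hypothesis can be dropped. The extra length caused by the Student quantile also disappears with $n+o(n)$ oracle calls, whereas $B$ full multiplier paths and the original path take $(B+1)n$ calls.

\subsection{Inference at a degenerate minimum}\label{sec:regions}

If $T$ is nonlinear, the limit of a multiplier difference is $T(\Xi+\Xi')-T(\Xi)$, with $\Xi'$ an independent copy of $\Xi$. In general this does not reproduce the law of $T(\Xi)$. The two regions are therefore calibrated on the score scale. We measure their size by
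\[
 \delta(s)=\sup\{d(x,\xs):x\in U,\ \norm{\grad F(x)}\le s\}.
\]
Say that a region has \emph{score-limited radius} if, for each $\eta>0$, there is an $M$ such that the region lies within $M\delta(M/\sqrt n)$ of $\xs$ with probability at least $1-\eta-o(1)$. This is the accuracy that \eqref{eq:goal} gives for the offline estimator. Its order is $n^{-1/2}$ at a regular minimum and $n^{-1/6}$ for $d(x,\xs)^4$.

\begin{theorem}[Exact regions and the global empirical minimizer]\label{thm:smooth}
Suppose Assumptions~\ref{ass:id}--\ref{ass:cov} and \eqref{eq:budget} hold, together with one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\nu>1/a$ is fixed, and the derivatives of $F$ of orders $1,\ldots,\nu+2$ are bounded by $L$ on $U$;
\item the law is fixed, $\M$ and $R$ are real-analytic, $F$ is real-analytic near $\xs$, and $\nu=\lceil\log\log n\rceil$.
\end{enumerate}
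Then the following conclusions hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Prob(\xs\in\cC^{\rm fit})\to1-\tau$, the region has score-limited radius, and $\check x$ satisfies \eqref{eq:goal}.
\item Fix the law. Suppose $f(\cdot;Z)$ is Lipschitz on $U$ with a square-integrable constant, and is almost surely differentiable at $\xs$ with gradient $\Psi(\xs;Z)$. Let $p\in(1,1+1/a]$ be any exponent for which $F(x)-F(\xs)\ge c_1d(x,\xs)^p$ on $U$ with $c_1>0$, and put $\sigma_n=n^{-1/(2p-2)}$. If $\tilde x$ is consistent and minimizes $\sum_{k\le n}f(x;Z_k)$ over a set containing $U$, then
\[
 d(\tilde x,\xs)=O_p(\sigma_n),\qquad d(\check x,\tilde x)=o_p(\sigma_n).
\]
\end{enumerate}
\end{theorem}

The exponent $p=1+1/a$ is always admissible. Smoothness is asked of the population objective only. Part (ii) assumes no limit law and no injectivity of the gradient, so it applies when the empirical risk has several local minima at distance of order $\sigma_n$ from the target. In case (b), the fit stores a number of values that is polynomial in $\log\log n$.

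\begin{theorem}[Fixed-path regions]\label{thm:star}
Suppose Assumptions~\ref{ass:id}--\ref{ass:cov} and \eqref{eq:budget} hold, and $F$ is star-shaped near the target:
\begin{equation}\label{eq:star}
 \ip{\grad F(x)}{\Log_x(\xs)}\le0,\qquad x\in U.
\end{equation}
Then $\liminf_n\Prob(\xs\in\cC^{\rm path})\ge1-\tau$, and the region has score-limited radius.

Suppose also that the law is regular, $\gamma\le1/16$, and the $g_b$ form a $\gamma$-net of the ball of radius $\chi_\tau+1$. Then, with probability tending to one, $\cC^{\rm path}$ lies within $C\sqrt{\gamma/n}$ of the Wald ellipsoid built from the true Hessian, where $C$ does not depend on $\gamma$.
\end{theorem}

Condition \eqref{eq:star} is the drift condition of \citet{CHJQ2026} with its strong monotonicity constant set to zero. It does not imply convexity. With few paths, the region may be conservative.

\subsection{One call per observation is not enough}\label{sec:lower}

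Take $\M=\R$, $K=[-1,1]$ and $g(s)=s+s_+$, where $s_+=\max(s,0)$. For $|\theta|<1$, let the oracle return
\begin{equation}\label{eq:kink}
 f(x;Z)=\tfrac12\{(x-\theta)^2+(x-\theta)_+^2\}+x\xi+\xi',\qquad\Psi(x;Z)=g(x-\theta)+\xi,
\end{equation}
where $Z=(\xi,\xi')$ is standard normal. Assumptions~\ref{ass:id}--\ref{ass:cov} hold with $\xs=\theta$ and $a=1$.

\begin{theorem}[Necessity of shared observations]\label{thm:lower}
Consider any sequence of procedures that read the stream in order and access \eqref{eq:kink} through at most one oracle call per observation. They may be randomized, use unlimited storage, and know $n$ and $g$. The set of $\theta\in(-1/2,1/2)$ at which their outputs satisfy \eqref{eq:goal} has Lebesgue measure zero.
\end{theorem}

Hence no choice of step sizes, averaging weights or preconditioner gives Theorem~\ref{thm:main} for a single stochastic-gradient path. A second call on a vanishing fraction of the observations does.

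\section{Concluding Remarks}\label{sec:conclusion}

One-pass inference on a manifold does not require a nonsingular Hessian or a known basin. One accurately averaged score and a small number of score differences determine the estimate, its bootstrap paths and valid confidence regions.

The results assume fixed dimension, i.i.d. data, an unbiased gradient oracle and a known horizon. In the regular localized case, \citet{CHJQ2026} also allow martingale innovations, nongradient fields and an arbitrary $L^2$ modulus, so neither set of assumptions contains the other. Outside Theorem~\ref{thm:smooth}, the estimate solves \eqref{eq:goal} but may differ from the global empirical minimizer when the gradient is not injective. The logarithmic factors were chosen to shorten the proofs, and the search may need a sample size exponential in $d$. We make no claim about finite-sample performance.

\appendix
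\section{Theory Supplement}

\subsection{Non-Euclidean Applications}\label{app:applications}

Let $\M$ be closed, and let $\varrho$ have a Lipschitz derivative on $[0,\operatorname{diam}\M]$. For an observation $Y\in\M$, put $f(x;Y)=\varrho\{d(x,Y)\}$. Let $\Psi$ be its gradient in $x$ where that exists, and zero elsewhere. This covers means, medians and Huber centers.

\begin{proposition}[Distance losses across the cut locus]\label{prop:distance}
If $Y$ has a bounded density with respect to volume, then Assumption~\ref{ass:score} holds. For $\varrho(s)=s^2/2$ and small $r_0$, it suffices that the law has a bounded density on a neighborhood of $\Cut(\xs)$.
\end{proposition}

\begin{corollary}[Compact homogeneous spaces]\label{cor:homogeneous}
Let $\M$ be a compact homogeneous Riemannian manifold, such as a sphere, a Grassmannian or a rotation group. Suppose $Y$ has a real-analytic density and $F$ has a unique minimizer. Use $R=\Expmap$, $J=\ell$, $B=n^{o(1)}$ and $\nu=\lceil\log\log n\rceil$. Then Theorems~\ref{thm:main} and~\ref{thm:smooth} apply, with $\tilde x$ any measurable global empirical minimizer.
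\end{corollary}

\paragraph{Smeary means.}
Consider a unique Fr\'echet mean in the setting of Proposition~\ref{prop:distance}. Suppose that $\Gamma(\Expmap_{\xs}y)=\kappa|y|^{p-2}y+o(|y|^{p-1})$ for some $\kappa>0$ and real $p\ge2$. On the circle, a continuous density $\omega$ gives $F''(x)=1-2\pi\omega(x+\pi)$, so this behavior is governed by the density near the antipode \citep{HH2015}. On spheres, $p=4$ is the order found by \citet{EH2019}. Assumption~\ref{ass:loj} holds with $a=1/(p-1)$, and \eqref{eq:star} holds for small $r_0$. Corollary~\ref{cor:limit} gives
\[
 n^{1/(2p-2)}\Log_{\xs}(\hat x_0)\rightsquigarrow(|\Xi|/\kappa)^{1/(p-1)}\,\Xi/|\Xi|.
\]
If $Q$ is nonsingular, $\cC^{\rm path}$ is valid without knowledge of $p$ or $\kappa$.

On a closed manifold, \citet[Theorem II.2]{Nakabayashi2026} proves \eqref{eq:goal} for the sample mean whenever the population mean is unique and $\grad F$ is locally H\"older. Assumption~\ref{ass:score} gives the H\"older exponent $1/2$. By Corollary~\ref{cor:limit}(i), the one-pass and offline means are therefore asymptotically equivalent at this scale.

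\paragraph{Principal subspaces.}
On a Grassmannian, take $f([\mathrm U];Y)=-\norm{\mathrm U^{\mathsf T}Y}^2/2$ for a centered $Y$ with $\E\norm Y^4<\infty$ and a positive eigengap. The score is Lipschitz in $L^2$, and the minimum is unique and nondegenerate. Corollary~\ref{cor:limit}(ii) applies with no condition on initialization.

\subsection{Proofs}\label{app:proofs}

Constants $C$ depend only on the geometry, the constants in the assumptions and fixed design choices. The horizon $n$ is taken sufficiently large. Put $F_o(u)=F\{x(u)\}-F(\xs)$.

\subsubsection{Coordinate and Descent Lemmas}

\begin{lemma}[Local coordinates]\label{lem:chart}
There are $\rho,C>0$ such that, whenever $d(o,\xs)$ is small enough, the map $x(\cdot)$ sends $V=\{u:|u-\us|\le\rho\}$ bi-Lipschitzly into $U$. For $u,u'\in V$, we have $G=\nabla F_o$ and
\begin{gather}
 \E|\psi(u;Z)|^2\le C,\qquad\E|\psi(u;Z)-\psi(u';Z)|^2\le C|u-u'|,\label{eq:modulus}\\
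 F_o(u)\le C|G(u)|^{1+a},\qquad|u-\us|\le CF_o(u)^{a/(1+a)}.\label{eq:growth}
\end{gather}
Moreover, $A$ and $A^{-1}$ are bounded, and
\begin{equation}\label{eq:taylor}
\begin{gathered}
 \Gamma\{x(u)\}=\{A^{-1}+O(|u-\us|)\}G(u),\\
 \Log_{\xs}x(u)=A^\dagger(u-\us)+O(|u-\us|^2),\\
 \Log_{x(u)}\xs=DR_o(u)(\us-u)+O(|u-\us|^2).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By compactness, the maps $R_o$ with $o\in K$ are diffeomorphisms on a ball of fixed radius, with uniform bounds on their derivatives and those of their inverses. For $o$ near $\xs$, a closed ball $V_1$ of fixed radius about $\us$ is therefore mapped into $U$. On $V_1$, smoothness gives \eqref{eq:taylor} and
\[
 DR_o(u)^\dagger\PT_{x(u')\to x(u)}-DR_o(u')^\dagger=O(|u-u'|).
\]
Assumptions~\ref{ass:score} and~\ref{ass:loj} then give \eqref{eq:modulus} and the first part of \eqref{eq:growth}.

The second part follows from a standard variational argument. Put $w=F_o^{a/(1+a)}$. By Assumption~\ref{ass:id}, $w>0$ on $V_1\setminus\{\us\}$. By the first part, $|\nabla w|\ge2c_0$ there for some $c_0>0$. Given $u\in V$, let $y$ minimize $w(y)+c_0|y-u|$ over $V_1$. Then $c_0|y-u|\le w(u)\le C\rho^{a/(1+a)}$, so $y$ is interior if $\rho$ is small. If $y\ne\us$, minimality forces $|\nabla w(y)|\le c_0$, a contradiction. Hence $c_0|u-\us|\le w(u)$.
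\end{proof}

Two consequences are used repeatedly: on $V$,
\begin{equation}\label{eq:holder}
 |G(u)-G(u')|\le C|u-u'|^{1/2},\qquad|u-\us|\le C|G(u)|^a .
\end{equation}

\begin{lemma}[Tracked descent]\label{lem:descent}
There are $\beta_0,C_1>0$ with the following property. Condition on the past at the start of $\Desc(c,v,\eps)$, and put $e=v-G(c)$. Suppose that $c\in V$, that $\max\{|G(c)|,|e|,\eps\}\le\beta\le\beta_0$, and that at least
\[
 N=C_1q\ell^6\beta^{1+a}\eps^{-3}
\]
observations are available. With probability at least $1-n^{-2}$, the routine uses at most $N$ of them and returns $\hat u\in V$ with $|G(\hat u)+e|\le4\eps$.
\end{lemma}

\begin{proof}
\emph{Tracking.} The states $u_t$ and $u_{\pi(t)}$ are determined before batch $t$ is read, and their distance is at most $sh$. If both lie in $V$, the difference $X=\psi(u_t;Z)-\psi(u_{\pi(t)};Z)$ satisfies $\E|X|^2\le Cs\eps^2/\ell^3$. Clipping at $\kappa=s\eps/\ell$ changes its mean by at most
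\[
 \E|X|^2/\kappa\le C\eps/\ell^2\le\eps/(2\ell).
\]
Apply Bernstein's inequality to each coordinate of the clipped average, with deviation $y=\eps/(2\ell\sqrt d)$. The exponent is at least
\[
 \frac{s\ell^2y^2}{2\E|X|^2+4\kappa y/3}\ge\frac{\ell^2}{C}.
\]
There are at most $n$ batches, and $2dn\exp(-\ell^2/C)\le n^{-2}$. Outside an event of probability $n^{-2}$, every batch with both states in $V$ thus estimates $G(u_t)-G(u_{\pi(t)})$ to within $\eps/\ell$. We work outside this event. Summing over the at most $J\le\ell$ links from $t$ to $0$ gives
\begin{equation}\label{eq:tracked}
 |v_t-G(u_t)-e|\le\eps\qquad\text{whenever }u_0,\ldots,u_t\in V.
\end{equation}

\emph{Descent.} Put $\Phi(u)=F_o(u)+\ip{e}{u-\us}$. By \eqref{eq:growth} and Young's inequality,
\[
 |\ip{e}{u-\us}|\le\tfrac12F_o(u)+C\beta^{1+a},\qquad u\in V.
\]
Hence $\Phi\ge F_o/2-C\beta^{1+a}$ on $V$. Also $\Phi(c)\le C\beta^{1+a}$, because $F_o(c)\le C\beta^{1+a}$. Every $u\in V$ with $\Phi(u)\le\Phi(c)$ therefore satisfies $|u-\us|\le C\beta^a$, which is at most $\rho/2$ if $\beta_0$ is small.

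Suppose that $u_0,\ldots,u_t\in V$, that $\Phi(u_t)\le\Phi(c)$, and that $|v_t|>3\eps$. Since $h\le\rho/2$, the next segment lies in $V$. By \eqref{eq:tracked} and \eqref{eq:holder},
\[
 \Phi(u_{t+1})\le\Phi(u_t)-h\bigl(|v_t|-\eps-C\sqrt h\bigr)\le\Phi(u_t)-h\eps,
\]
since $C\sqrt h=C\eps\ell^{-3/2}\le\eps$. By induction the path stays in $V$. It makes at most $t_{\max}=C\beta^{1+a}/(h\eps)=C\ell^3\beta^{1+a}\eps^{-3}$ moves.

\emph{Cost.} At most $t_{\max}/q^j$ indices $t\le t_{\max}$ have their last nonzero digit in position $j$, and each has $t-\pi(t)<q^{j+1}$. The batches for all $t\le t_{\max}$ thus contain at most $Jq\ell^2t_{\max}\le N$ observations, for a suitable $C_1$. The routine therefore stops by its own rule. At that time $|v_t|\le3\eps$, and \eqref{eq:tracked} gives the claim.
\end{proof}

\subsubsection{Proof of the Score Representation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
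\emph{Search.} By Chebyshev's inequality, the probability that some search average errs by more than $\eta$ is at most $Cn^{-1/4}\eta^{-2}$. The search points become dense in $K$, and $F(x)-F(\xs)\le\sqrt L\,d(x,\xs)$ on $U$. Hence $F(o)-F(\xs)=o_p(1)$, and Assumption~\ref{ass:id} gives $d(o,\xs)=o_p(1)$. With probability tending to one, Lemma~\ref{lem:chart} applies and $0\in V$. Since $G(\us)=0$, \eqref{eq:holder} gives $G(0)=o_p(1)$.

\emph{Pilot.} If $c\in V$, the initial average in round $i$ is within $2^{-i}$ of $G(c)$, except with conditional probability $C/\ell^2$. There are at most $\ell+1$ rounds, so these failures and those of Lemma~\ref{lem:descent} have total probability $o(1)$. We exclude them.

Fix $i_0$ with $10\cdot2^{-i_0}\le\beta_0$, and assume $|G(0)|\le2^{-i_0}$. In rounds $i\le i_0$ we have $|v|\le2\cdot2^{-i}$, so $c$ remains at $0$. Let $i>i_0$, and suppose round $i$ starts with $c\in V$ and $|G(c)|\le10\cdot2^{-i}$. Lemma~\ref{lem:descent}, with $\beta=10\cdot2^{-i}$, shows that it ends with $c\in V$ and $|G(c)|\le5\cdot2^{-i}$. This continues the induction, provided $Cq\ell^62^{i(2-a)}$ observations are available. The requirements of the search and of all rounds sum to at most
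\[
 n^{3/4}+2n/\ell^2+Cq\ell^6n^{1-a/2},
\]
which is $o(n_0)$ by \eqref{eq:budget}. The pilot block is therefore long enough. With $\beta_n=10\ell^2/\sqrt n$, its output satisfies
\begin{equation}\label{eq:pilot}
 c\in V,\qquad|G(c)|\le\beta_n,\qquad|c-\us|\le C\beta_n^a
\end{equation}
with probability tending to one. We condition on a pilot block for which this holds.

\emph{Main block.} Put $e_n=\bar v-G(c)$. The difference between $e_n$ and the main-block average of $A\xi_k$ is centered. By \eqref{eq:modulus}, its second moment is at most $C|c-\us|/n_1=o(1/n)$. Unconditionally, the main-block average of $\xi_k$ differs from $\bar\xi_n$ by a vector with second moment $(n_1^{-1}-n^{-1})\operatorname{tr}Q=o(1/n)$. Thus
\begin{equation}\label{eq:en}
 e_n=A\bar\xi_n+o_p(n^{-1/2}).
\end{equation}

\emph{Paths.} With probability tending to one, $\max_b|e_n-\zeta_b|\le\beta_n$. Apply Lemma~\ref{lem:descent} with $\beta=\beta_n$ and $\eps=1/(\ell\sqrt n)$. Each path needs at most $Cq\ell^{13}n^{1-a/2}$ observations, which \eqref{eq:budget} provides. The total failure probability is at most $(B+1)n^{-2}\to0$. Outside this failure,
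\begin{equation}\label{eq:chartrep}
 \max_b|G(\hat u_b)+e_n-\zeta_b|\le\frac4{\ell\sqrt n}.
\end{equation}
In particular $|G(\hat u_b)|\le2\beta_n$, and so $|\hat u_b-\us|\le C\beta_n^a$. By \eqref{eq:taylor}, $\Gamma(\hat x_b)=A^{-1}G(\hat u_b)+O(\beta_n^{1+a})$ uniformly in $b$. Since $\beta_n^{1+a}=o(n^{-1/2})$, equations \eqref{eq:en} and \eqref{eq:chartrep} prove \eqref{eq:main}.

For a multiplier tilt, the two second-moment calculations leading to \eqref{eq:en} apply to the summands multiplied by $W_k^{(b)}-1$. They give
\[
 A^{-1}\zeta_b=-\frac1n\sum_{k=1}^n(W_k^{(b)}-1)\xi_k+o_p(n^{-1/2}).
\]
This verifies the bound on the tilts for fixed $B$ and proves \eqref{eq:weighted}.
\end{proof}

\begin{lemma}[The standardized score]\label{lem:pivot}
Suppose Assumptions~\ref{ass:id}--\ref{ass:loj} and \eqref{eq:budget} hold, and $\norm{\xi_1}^2$ is uniformly integrable. Then $\widehat Q=AQA^\dagger+o_p(1)$. Under Assumption~\ref{ass:cov}, the vector $z_n=\sqrt n\,\widehat Q^{-1/2}e_n$ has $|z_n|^2$ asymptotically chi-squared with $d$ degrees of freedom.
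\end{lemma}

\begin{proof}
By \eqref{eq:modulus} and Cauchy--Schwarz, replacing $\psi(c;Z_k)$ with $A\xi_k$ changes $\widehat Q$ by at most $C|c-\us|^{1/2}$ in conditional mean. Uniform integrability gives the weak law for $\xi_k\otimes\xi_k$, which proves the first claim. By \eqref{eq:en}, $|z_n|^2=n\ip{\bar\xi_n}{Q^{-1}\bar\xi_n}+o_p(1)$. Uniform integrability also gives Lindeberg's condition, which proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
(i) The vector $(\hat x_0,\tilde x,\sqrt n\,\Gamma(\hat x_0),\sqrt n\,\Gamma(\tilde x))$ converges in law to $(\xs,\xs,\Xi,\Xi)$. Pass to an almost surely convergent representation and apply the hypothesis to each of the two sequences. Both rescaled logarithms converge to $T(\Xi)$.

(ii) Regularity and consistency give
\[
 \phi(\hat x_b)-\phi(\xs)=D\phi_{\xs}H^{-1}\Gamma(\hat x_b)+o_p(1)\norm{\Gamma(\hat x_b)},
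\]
uniformly in $b$. The vectors $\xi_k,(W_k^{(1)}-1)\xi_k,\ldots,(W_k^{(B)}-1)\xi_k$ are uncorrelated, and each has covariance $Q$. By \eqref{eq:weighted} and the central limit theorem, the rescaled estimation error and the $B$ rescaled differences converge to independent $N(0,\sigma_\phi^2)$ variables. The studentized error therefore converges to $t_B$.

For Gaussian tilts, $\max_b|g_b|=O_p(\sqrt\ell)$, so Theorem~\ref{thm:main} applies. Uniformly in $b$,
\[
 \sqrt n\{\phi(\hat x_b)-\phi(\hat x_0)\}=D\phi_{\xs}H^{-1}A^{-1}\widehat Q^{1/2}g_b+o_p(1)(1+|g_b|).
\]
Lemma~\ref{lem:pivot} and the law of large numbers give $ns_\phi^2\to\sigma_\phi^2$ in probability. Slutsky's theorem gives the coverage.
\end{proof}

\subsubsection{Proofs for the Confidence Regions}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In both cases $r\to0$ and $\beta_n^a=o(r)$. By \eqref{eq:pilot}, we may assume that $\mathcal D\subset V$ and $|c-\us|=o(r)$.

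\emph{Accuracy of the fit.} Let $P$ be the Taylor polynomial of degree $\nu+1$, at $c$, of $F_o+\ip{e_n}{\cdot}$. On $\mathcal D$,
\[
 |\nabla P-G-e_n|\le C^\nu r^{\nu+1}=C^\nu r\,n^{-1/2}.
\]
In case (a), this is Taylor's theorem. In case (b), it follows from Cauchy's estimates, since $F\{R_o(u)\}$ is jointly analytic near $(\xs,0)$.

The fitted values are $\bar v+D_i=G(w_i)+e_n+\epsilon_i$. By \eqref{eq:modulus}, the errors satisfy $\E|\epsilon_i|^2\le C(\nu+1)^dr\ell/n$, conditionally on the earlier blocks. Least squares is an orthogonal projection onto a space that contains $(\nabla P(w_i))_i$. Hence
\[
 \sum_i|\nabla\widehat F(w_i)-\nabla P(w_i)|^2\le\sum_i|\bar v+D_i-\nabla P(w_i)|^2 .
\]
For $\nu+1$ equispaced nodes, the $j$th Lagrange polynomial is bounded by $\binom\nu j$ on the interval they span. A polynomial of degree at most $\nu$ is thus bounded on $\mathcal D$ by $2^{\nu d}$ times its maximum over the grid. Combining these bounds gives
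\begin{equation}\label{eq:fiterror}
 \sup_{\mathcal D}|\nabla\widehat F-G-e_n|=O_p\bigl(C^\nu\sqrt{r\ell/n}\bigr)=o_p(n^{-1/2}).
\end{equation}
The last step uses that $C^\nu$ is at most a power of $\ell$, while $r$ decays faster than every power of $1/\ell$.

\emph{Part (i).} Since $G(\us)=0$, \eqref{eq:fiterror} gives $\sqrt n\,\widehat Q^{-1/2}\nabla\widehat F(\us)=z_n+o_p(1)$. Lemma~\ref{lem:pivot} gives the coverage. By \eqref{eq:fiterror}, $|G|=O_p(n^{-1/2})$ uniformly over the region, which gives the radius.

For $u\in\mathcal D$, integrate \eqref{eq:fiterror} along the segment from $\check u$ to $u$, and use $\widehat F(\check u)\le\widehat F(u)$. Uniformly in $u$,
\begin{equation}\label{eq:nearmin}
 F_o(\check u)+\ip{e_n}{\check u}\le F_o(u)+\ip{e_n}{u}+o_p(n^{-1/2})|u-\check u|.
\end{equation}
Taking $u=\us$ gives
\begin{equation}\label{eq:checkrate}
 F_o(\check u)\le O_p(n^{-1/2})|\check u-\us|.
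\end{equation}
With \eqref{eq:growth}, this yields $|\check u-\us|=O_p(n^{-a/2})=o_p(r)$. Hence $\check u$ is interior and $\nabla\widehat F(\check u)=0$, with probability tending to one. Equations \eqref{eq:fiterror}, \eqref{eq:en} and \eqref{eq:taylor} now give \eqref{eq:goal} for $\check x$.

\emph{Part (ii).} Put $\Xi_n=-\sqrt n\,\bar\xi_n$. For $y\in T_{\xs}\M$ with $|y|\le r_0/(2\sigma_n)$, define
\[
 \Phi_n(y)=\frac{\sqrt n}{\sigma_n}\bigl[F\{\Expmap_{\xs}(\sigma_ny)\}-F(\xs)\bigr],\qquad
 \Phi_n^*(z)=\max_y\{\ip zy-\Phi_n(y)\}.
\]
Since $\sqrt n\,\sigma_n^{p-1}=1$, we have $\Phi_n(y)\ge c_1|y|^p$. The deterministic convex functions $\Phi_n^*$ therefore satisfy $0\le\Phi_n^*(z)\le C|z|^{p/(p-1)}$. A measurable maximizer $y^\circ$ at $z=\Xi_n$ is $O_p(1)$.

Let $\check y=\Log_{\xs}(\check x)/\sigma_n$ and $\tilde y=\Log_{\xs}(\tilde x)/\sigma_n$. We claim that each of these two vectors, written $y$, satisfies
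\begin{equation}\label{eq:approxmax}
 y=O_p(1),\qquad\ip{\Xi_n}{y}-\Phi_n(y)\ge\Phi_n^*(\Xi_n)-o_p(1).
\end{equation}
For $\check y$, tightness follows from \eqref{eq:checkrate} and the growth condition. Since $\sigma_n\le n^{-a/2}=o(r)$, the point $\Expmap_{\xs}(\sigma_ny^\circ)$ has its coordinate in $\mathcal D$ with probability tending to one. Insert this coordinate in \eqref{eq:nearmin}, multiply by $\sqrt n/\sigma_n$, and use \eqref{eq:en} and the second line of \eqref{eq:taylor}. This gives the inequality.

For $\tilde y$, we use two results on losses that are Lipschitz with a square-integrable constant. First, under growth of order $p$, a consistent empirical minimizer has error $O_p(n^{-1/(2p-2)})$ \citep[Theorem 5.52 and the proof of Corollary 5.53]{vdV1998}. Second, under almost sure differentiability at the target, every random $y=O_p(1)$ satisfies
\[
 \frac1{\sigma_n\sqrt n}\sum_{k=1}^n\bigl[f\{\Expmap_{\xs}(\sigma_ny);Z_k\}-f(\xs;Z_k)\bigr]=\Phi_n(y)-\ip{\Xi_n}{y}+o_p(1)
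\]
\citep[Lemma 19.31]{vdV1998}. Comparing $\tilde y$ with $y^\circ$ proves \eqref{eq:approxmax}.

By \eqref{eq:approxmax} and the definition of $\Phi_n^*$, both vectors satisfy
\[
 \Phi_n^*(z)\ge\Phi_n^*(\Xi_n)+\ip{z-\Xi_n}{y}-o_p(1),
\]
with a remainder that does not depend on $z$. Every subsequence has a further subsequence along which $\Phi_n^*$ converges locally uniformly to a finite convex function $\Phi^*$, and $(\Xi_n,\check y,\tilde y)$ converges in law to some $(\Xi,y_1,y_2)$. In the limit, $y_1$ and $y_2$ are almost surely subgradients of $\Phi^*$ at $\Xi$. The law $N(0,Q)$ of $\Xi$ has a density, and a finite convex function is differentiable almost everywhere. Thus $y_1=y_2$ almost surely, which proves $\check y-\tilde y=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
\emph{Coverage.} By \eqref{eq:chartrep}, $\sqrt n\,G(\hat u_b)=\widehat Q^{1/2}(g_b-z_n)+o_p(1)$. By \eqref{eq:star} and the last line of \eqref{eq:taylor},
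\[
 \ip{G(u)}{\us-u}\le C|G(u)|\,|u-\us|^2,\qquad u\in V.
\]
Since $\hat u_b-\us=o_p(1)$, it follows that
\[
 \ip{g_b-z_n}{\widehat Q^{1/2}(\us-\hat u_b)}\le o_p(1)\,|\widehat Q^{1/2}(\us-\hat u_b)|.
\]
With probability tending to one, the pair $(u,z)=(\us,z_n)$ therefore satisfies \eqref{eq:path}. By Lemma~\ref{lem:pivot}, $\Prob(|z_n|\le\chi_\tau)\to1-\tau$.

\emph{Radius.} Let $(u,z)$ satisfy \eqref{eq:path}, with $|z|\le\chi_\tau$. Put $y=\widehat Q^{1/2}(u-\hat u_0)$ and $y_b=\widehat Q^{1/2}(\hat u_b-\hat u_0)$. The hull condition gives an index $b$ with $\ip{g_b}{y}\ge(\chi_\tau+2\gamma)|y|$. For this index,
\[
 2\gamma|y|\le\ip{g_b-z}{y}\le|g_b-z|\,|y_b|+\gamma|y|+\gamma|y_b|.
\]
Hence $|y|\le C\max_b|y_b|$. Each $\hat x_b$ has gradient $O_p(n^{-1/2})$, which gives the radius.

\emph{The regular case.} By \eqref{eq:taylor}, $G$ has derivative $H_o=AHA^\dagger$ at $\us$. Put $\Sigma=\widehat Q^{1/2}H_o^{-1}\widehat Q^{1/2}$. Then $\sqrt n\,y_b=\Sigma g_b+o_p(1)$, and the Wald ellipsoid is the set where $\sqrt n\,y=\Sigma z$ for some $|z|\le\chi_\tau$. For $(u,z)$ as above, let $w=\sqrt n\,y-\Sigma z$. If $w\ne0$, choose $g_b$ within $\gamma$ of $z+\sqrt\gamma\,w/|w|$. Then $|g_b-z|\le2\sqrt\gamma$, and
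\[
 |\sqrt n(y-y_b)-w|\le C\sqrt\gamma
\]
on an event of probability tending to one that does not depend on $(u,z)$. Here $C$ is independent of $\gamma$. Substitution in \eqref{eq:path} gives $(\sqrt\gamma-2\gamma)|w|\le C\gamma$. Since $\gamma\le1/16$, we conclude that $|w|\le2C\sqrt\gamma$.
\end{proof}

\subsubsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By adding unused calls, we may assume exactly one call per observation. Let $X_k$ be the $k$th query point, $Y_k=g(X_k-\theta)+\xi_k$ the returned score, and $\hat x$ the output. For each $\vartheta$, define the statistic
\[
 S(\vartheta)=\sqrt n\Bigl[g(\hat x-\vartheta)+\frac1n\sum_{k=1}^n\{Y_k-g(X_k-\vartheta)\}\Bigr].
\]
When $\vartheta$ is the true parameter, \eqref{eq:goal} says that $S(\vartheta)=o_p(1)$. Put $\alpha_n(\vartheta)=\E_\vartheta\min\{1,|S(\vartheta)|\}$, and suppose that $\alpha_n\to0$ on a set $\Theta\subset(-1/2,1/2)$ of positive measure. Dominated convergence and the continuity of translation in $L^1$ give
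\[
 \int_\Theta\alpha_n(\theta+j/\sqrt n)\,d\theta\to0,\qquad j=-1,0,1.
\]
Hence there are $\theta_n\in\Theta$ with $\alpha_n(\theta_n+j/\sqrt n)\to0$ for all three values of $j$.

\emph{Contiguity.} A response at $x$ is equivalent to the pair $(\Psi,f-x\Psi)$, which is normal with identity covariance. Since $g(s)=sg'(s)$ for $s\ne0$, its two means have $\theta$-derivatives $-g'(x-\theta)$ and $\theta g'(x-\theta)$ almost everywhere. Both means are therefore $2$-Lipschitz in $\theta$. By the chain rule, the Kullback--Leibler divergence of the transcript law under $\theta_n$ from that under $\theta_n\pm n^{-1/2}$ is at most $4$. For probability laws $P,P'$ and an event $E$,
\[
 P(E)\log\{1/P'(E)\}\le\mathrm{KL}(P\Vert P')+\log2 .
\]
It follows that all three statistics $S(\theta_n+j/\sqrt n)$ tend to zero in probability under the single parameter $\theta_n$. We work under this parameter from now on.

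\emph{The second difference.} The function $g$ is positively homogeneous, and its unit second difference is the tent function $\Lambda(s)=(1-|s|)_+$. The second difference of the three statistics is thus
\[
 \Lambda\{\sqrt n(\hat x-\theta_n)\}-\bar\Lambda=o_p(1),\qquad\bar\Lambda=\frac1n\sum_{k=1}^n\Lambda\{\sqrt n(X_k-\theta_n)\}.
\]
Since $S(\theta_n)=o_p(1)$ and $g^{-1}$ is Lipschitz, this gives
\begin{equation}\label{eq:tent}
 \Lambda\{g^{-1}(-\sqrt n\,\bar\xi_n)\}-\bar\Lambda=o_p(1).
\end{equation}

\emph{The contradiction.} Let $\bar\Lambda_1$ be the contribution of the indices $k\le n/2$ to $\bar\Lambda$. It is determined before the second half of the stream, and $\bar\Lambda_1\le\bar\Lambda\le\bar\Lambda_1+1/2+1/n$. Condition on the internal randomness and on a first half with $|\sum_{k\le n/2}\xi_k|\le\sqrt n$. Such first halves have probability bounded away from zero. Each of the events $\{\sqrt n\,\bar\xi_n\ge1\}$ and $\{|\sqrt n\,\bar\xi_n|\le1/8\}$ then has conditional probability bounded away from zero.

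If $\bar\Lambda_1\ge1/4$, the left side of \eqref{eq:tent} is at most $-1/4$ on the first event. If $\bar\Lambda_1<1/4$, it is at least $1/8-1/n$ on the second. This contradicts \eqref{eq:tent}.
\end{proof}

\subsubsection{Proofs for the Non-Euclidean Applications}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
Fix $x,x'\in U$ and put $t=d(x,x')$. The set $\{x,x'\}\cup\Cut(x)\cup\Cut(x')$ has volume zero. For $y$ outside it, let $\eta(y)$ and $\eta'(y)$ be the gradients at $y$ of $d(x,\cdot)$ and $d(x',\cdot)$. Both are unit vectors.

The function $d(x,\cdot)-d(x',\cdot)$ is Lipschitz and takes values in $[-t,t]$. Follow a unit-speed geodesic from $x$ up to its cut time. By Fubini's theorem, for almost every initial direction, the derivative of this function along the geodesic is
\[
 1-\ip{\eta}{\eta'}=\tfrac12|\eta-\eta'|^2
\]
at almost every time. The integral of $|\eta-\eta'|^2$ along such a geodesic is therefore at most $4t$. The volume density in polar coordinates is bounded on a closed manifold, so
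\begin{equation}\label{eq:angles}
 \int_\M|\eta-\eta'|^2\,d\mathrm{vol}\le Ct.
\end{equation}

The geodesic flow, run for time $d(x,y)$, carries $-\eta(y)$ to $\grad_xd(x,y)$. The same holds with $x'$ and $\eta'$. On the compact unit tangent bundle, the flow is jointly Lipschitz in the initial vector and in bounded time. Hence
\[
 \norm{\grad_xd(x,y)-\PT_{x'\to x}\grad_{x'}d(x',y)}\le C\{t+|\eta(y)-\eta'(y)|\}.
\]
Since $\varrho'$ is bounded and Lipschitz, the same bound holds for the score. Squaring and using \eqref{eq:angles} and the bounded density gives the increment bound. The score is bounded. The loss is Lipschitz and almost surely differentiable at each fixed $x$, so dominated convergence gives $\grad F=\E\Psi$.

For the mean, split the law into its restrictions to the given open neighborhood of $\Cut(\xs)$ and to the compact complement. The argument above applies to the first part. The set $\{(x,y):y\in\Cut(x)\}$ is closed. Thus, for $x$ near $\xs$ and $y$ in the complement, the score $-\Log_x(y)$ is smooth with bounded derivatives, which handles the second part.
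\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homogeneous}]
The isometry group is a compact Lie group that acts transitively and analytically, and the metric and exponential map are analytic. Let $\omega$ be the density and fix $x_0\in\M$. For an isometry $\iota$,
\[
 F(\iota x_0)=\int_\M\varrho\{d(x_0,y)\}\,\omega(\iota y)\,d\mathrm{vol}(y).
\]
The right side is analytic in $\iota$. The orbit map has local analytic sections, so $F$ is analytic. The inequality of \citet{Loj1963} states that $|F-F(\xs)|^{\vartheta}\le C\norm{\grad F}$ near $\xs$ for some $\vartheta\in[1/2,1)$. This is Assumption~\ref{ass:loj} with $a=1/\vartheta-1$.

Assumption~\ref{ass:id} follows from compactness and uniqueness, and Assumption~\ref{ass:score} from Proposition~\ref{prop:distance}. Uniqueness forces $\varrho$ to be nonconstant, so $\varrho'\{d(\xs,y)\}\ne0$ on a nonempty open set of points $y$. The directions from $\xs$ to this set lie in no hyperplane, and an analytic density is positive almost everywhere. Hence $Q$ is positive definite.

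Finally, the loss is uniformly Lipschitz and almost surely differentiable at $\xs$. Global empirical minimizers are consistent by the uniform law of large numbers. All hypotheses of Theorem~\ref{thm:smooth} therefore hold, in case (b).
\end{proof}

\end{document}
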